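\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}

\newcommand{\GG}{\mathfrak G}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\Sel}{\mathcal S}
\newcommand{\bigO}{\mathcal O}

\begin{document}
\title{Acyclic Group-Sparse Model Selection:\\ A Proof by Expanding One Product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Group-sparse model selection asks for the heaviest set of at most $K$ signal coefficients that can be covered by $G$ out of $M$ given groups. Baldassarre, Bhan, Cevher, Kyrillidis and Satpathi proved that this NP-hard problem can be solved in time $\bigO(M^2GK^2)$ when the intersection graph of the groups is a forest. We give a short proof of their theorem. The feasible selections are the terms of a product with one factor per coefficient, and we multiply this product out. Correctness follows from the distributive law, and acyclicity ensures that no intermediate result involves more than two group variables. The proof has no subproblems, no recurrence to verify and no correction for overlaps. It gives the bound $\bigO(MG^2K^2)$ after linear-time preprocessing, which a standard count improves to $\bigO(MGK^2)$.
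\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} significant coefficients of a sparse signal often occur in known groups, such as the genes of a pathway or a wavelet coefficient and its children. Model-based compressive sensing exploits this structure by repeatedly projecting onto the signals that obey it \cite{baraniuk}. For a group model, projecting means choosing a few groups whose union captures as much energy as possible.

Baldassarre, Bhan, Cevher, Kyrillidis and Satpathi \cite{source} showed that this choice is NP-hard in general. Their main theorem is that it becomes tractable when the overlaps between groups form no cycle, even if the number of retained coefficients is also bounded. The obstacle is double counting: what a group contributes depends on which of its neighbors are selected.

In this paper, we let the coefficients choose the groups. Coefficient $i$, of energy $w_i$, either stays out of the support or enters it and names one group $\G_j$ that contains it. All these choices are listed by
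\begin{equation}
\label{eq:Z}
Z=\prod_{i=1}^N f_i, \qquad f_i = 1+q^{w_i}\,t\sum_{j\,:\,i\in\G_j} z_j ,
\end{equation}
where $q$ records energy, $t$ counts coefficients and $z_j$ marks the use of $\G_j$. No coefficient is counted twice, because it has only one factor. No group is counted twice once we impose $z_j^2=z_j$. It remains to expand $Z$ in a good order.

{\bf Previous work.}
The proof in \cite{source} adds one group at a time and keeps a table for every selection of the explored groups that overlap unexplored ones. It needs an optimal substructure property, an update rule that cleans each new group of elements already covered, and a special exploration order. Two inductions show that this order keeps the boundary logarithmic in $M$.

Bah, Kurtz and Schaudt \cite{bks} extended tractability to group models whose incidence graph has bounded treewidth. Their dynamic program runs over a nice tree decomposition and labels elements as uncovered, covered, or to be covered later. Closely related problems with a single budget were solved on trees by Krumke et al.\ \cite{krumke}, for coverage by subtrees, and by Mkrtchyan et al.\ \cite{mpss}, for edge-weighted partial vertex cover.

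The shortest earlier route we know is to adapt the textbook dynamic program on rooted trees. One roots the forest and decides which of two selected groups is credited with their overlap. One then defines a subproblem for each subtree, each pair of budgets and each state of the parent, and tabulates the best $k$ elements of every group with and without that overlap. Finally, one proves a recurrence by splitting and recombining solutions.

The tools used here are classical. Writing a covering problem as a product of sums of idempotent variables is Petrick's method \cite{petrick}, and \eqref{eq:Z} is a weighted version in which elements may be skipped. Multiplying only the factors that contain a given variable, and then removing that variable, is variable elimination \cite{bertele,dechter}. It works over any commutative semiring \cite{aji}; see \cite{liu} for its use with polynomials and max-plus coefficients. In \cite{source}, this kind of message passing is applied to a penalized relaxation that has no budgets.

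{\bf Contributions.}
We show that Petrick's product, expanded from the leaves of the forest inwards, proves Theorems 1 and 2 of \cite{source} at full strength. The crediting rule, the subproblems, the best-$k$ tables and the recurrence are all replaced by one fact: renaming a variable does not affect the factors in which it is absent. Our intermediate polynomials play the part of the usual tables, but the proof never has to say what they mean. The simplification comes from the encoding, and we claim no novelty for the elimination scheme.

{\bf Paper structure.}
Section~\ref{sec:def} fixes the notation. Sections~\ref{sec:tract} and~\ref{sec:gen} state the results without and with a sparsity budget, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:dp} contains the entire proof of both theorems. Appendix~\ref{app:sharp} contains an optional sharper analysis.

\section{Basic Definitions}
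\label{sec:def}

Given a signal $\mathbf x\in\mathbb R^N$, we call the indices $1,\dots,N$ {\em elements}. Element $i$ has weight $w_i=x_i^2$, and a set $\I$ of elements has weight $w(\I)=\sum_{i\in\I}w_i$.

\begin{definition}
A {\bf group structure} is a family $\GG=\{\G_1,\dots,\G_M\}$ of sets with union $\{1,\dots,N\}$. Two distinct groups {\bf overlap} if they share an element. The {\bf intersection graph} has the groups as nodes and the overlapping pairs as edges. If it is a forest, $\GG$ is {\bf acyclic}.
\end{definition}

In an acyclic structure, each element lies in at most two groups, since three would form a triangle. The groups, given as lists, therefore have total length at most $2N$. As in \cite{source}, arithmetic operations and comparisons have unit cost. The budgets are integers with $1\le G\le M$ and $1\le K\le N$.

\section{Tractability of model selection}
\label{sec:tract}

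The best approximation of $\mathbf x$ supported in $\I$ has squared error $\|\mathbf x\|_2^2-w(\I)$. Projection onto the group model thus reduces to weighted maximum coverage.

\begin{prob}[Model selection]
\label{prob:wmc}
Find $\Sel\subseteq\{1,\dots,M\}$ and $\I\subseteq\bigcup_{j\in\Sel}\G_j$ that maximize $w(\I)$ subject to $|\Sel|\le G$.
\end{prob}

The following is Theorem 1 of \cite{source}, with an explicit bound.

\begin{theorem}
\label{th:wmc}
If $\GG$ is acyclic, a dynamic program solves Problem~\ref{prob:wmc} in time $\bigO(N+MG^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:dp}.

\section{Generalizations}
\label{sec:gen}

\subsection{Sparsity within groups}

A second budget limits how many of the covered elements are retained.

\begin{prob}[Sparse model selection]
\label{prob:gwmc}
Solve Problem~\ref{prob:wmc} under the additional constraint $|\I|\le K$.
\end{prob}

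\begin{theorem}
\label{th:gwmc}
If $\GG$ is acyclic, a dynamic program solves Problem~\ref{prob:gwmc} in time $\bigO(N+MG^2K^2)$.
\end{theorem}

This is also proved in Appendix~\ref{app:dp}.

\begin{rem}
The bound $\bigO(M^2GK^2)$ in Theorem 2 of \cite{source} excludes a preprocessing step that cuts every group down to at most $K$ elements. After that step $N\le MK$. Since $G\le M$, Theorem~\ref{th:gwmc} implies their bound.
\end{rem}

\subsection{Sharper bounds}

A closer count, given in Appendix~\ref{app:sharp}, saves a factor $M$ over \cite{source} in both time and memory.

\begin{prop}
\label{prop:sharp}
The same dynamic program solves Problem~\ref{prob:gwmc} for acyclic $\GG$ in time $\bigO(N+MGK^2)$ and memory $\bigO(N+MGK)$. For Problem~\ref{prob:wmc}, both bounds are $\bigO(N+MG)$.
\end{prop}

\section{Conclusions}
\label{sec:concl}

Overlaps need special treatment when a solution is assembled from groups. When it is assembled from elements, the rule $z_j^2=z_j$ accounts for them. The resulting algorithm is correct for every group structure, and acyclicity serves only to keep its polynomials small.

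\appendices

\section{Dynamic programming for acyclic group structures}
\label{app:dp}

The idea is that once all the factors containing $z_j$ have been multiplied together, the name of group $j$ no longer matters. We can then replace $z_j$ by a variable $s$ that counts groups.

\subsection{Notation}

A {\em term} is an expression $q^w s^g t^k\prod_{j\in\Sel}z_j$. The real number $w$ is its {\em weight}, and the part after $q^w$ is its {\em monomial}. A {\em polynomial} is a finite sum of terms. We add and multiply polynomials as usual and simplify by the rules
\begin{equation}
\label{eq:rules}
z_j^2=z_j,\qquad s^{G+1}=t^{K+1}=0,\qquad q^u+q^v=q^{\max(u,v)}.
\end{equation}
Thus terms over budget vanish, and each monomial keeps only its largest weight. These are polynomials over the max-plus semiring with relations among the monomials, so the commutative, associative and distributive laws hold.

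For a simplified polynomial $P$, let $\sigma_jP$ be the result of replacing $z_j$ by $s$. The map $\sigma_j$ preserves sums, and, term by term,
\begin{equation}
\label{eq:local}
\sigma_j(PQ)=(\sigma_jP)\,Q\qquad\text{if $z_j$ does not occur in $Q$.}
\end{equation}

\subsection{The algorithm}

\begin{enumerate}
\item Number the groups so that each overlaps at most one later group, by repeatedly removing a node of degree at most one from the forest.
\item Start with the list of factors $f_1,\dots,f_N$ of \eqref{eq:Z}. In round $j=1,\dots,M$, replace the factors in which $z_j$ occurs by the single factor $\sigma_j(\text{their product})$. An empty product is $1$.
\item Multiply the remaining factors and return a heaviest term.
\end{enumerate}

\subsection{Proof of correctness}

Choosing one term from each $f_i$ means choosing a set $\I$ of elements and, for each $i\in\I$, an index $a(i)$ with $i\in\G_{a(i)}$. The chosen terms multiply to $q^{w(\I)}t^{|\I|}\prod_{j\in a(\I)}z_j$. By \eqref{eq:local}, round $j$ applies $\sigma_j$ to the product of the whole list. Step 3 therefore computes
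\[
\sigma_M\cdots\sigma_1Z=\sum_{(\I,a)}q^{w(\I)}\,s^{|a(\I)|}\,t^{|\I|}.
\]
A summand is nonzero exactly when $|a(\I)|\le G$ and $|\I|\le K$. A set $\I$ admits a map $a$ with $|a(\I)|\le G$ exactly when at most $G$ groups cover it. Hence the weight returned is the optimum of Problem~\ref{prob:gwmc}.

To recover a solution, store with each computed term pointers to the one or two terms that produced it. Following them from the output picks one term of each $f_i$, that is, an optimal pair $(\I,a)$. Take $\Sel=a(\I)$.

\subsection{Running time}

We claim that any two $z$-variables in the same factor belong to overlapping groups. This holds for the $f_i$. In round $j$, the variables $z_1,\dots,z_{j-1}$ are gone. So the factors being multiplied contain only $z_j$ and the variable of the one later group, if any, that overlaps $\G_j$. The new factor then has at most one $z$-variable, and the claim persists.

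Every polynomial formed thus has at most two $z$-variables, and fits in an array of $4(G+1)(K+1)$ weights indexed by monomials. Each factor is multiplied into a running product exactly once. This costs $\bigO(GK)$ for each of the $N$ original factors, which have at most three terms. It costs $\bigO(G^2K^2)$ for each of the $M$ new ones. Step 1 takes time $\bigO(N+M)$, and filing each factor under its first $z$-variable avoids any search in Step 2. The total is
\begin{equation}
\label{eq:time}
\bigO(NGK+MG^2K^2).
\end{equation}

\subsection{Preprocessing}

The bound \eqref{eq:time} is already polynomial. To obtain the stated bounds, we first reduce $N$.

\begin{proof}[Proof of Theorem~\ref{th:gwmc}]
Rank the elements by decreasing weight, breaking ties by index. As in \cite{source}, keep only the first $K$ members of each group, and drop the elements left in no group. This takes time $\bigO(N+M)$, because the $K$-th of $n$ items can be selected in time $\bigO(n)$ \cite{blum}. It creates no new overlaps or feasible solutions. It preserves the optimum, since each of the first $K$ members of a union of groups is among the first $K$ of each of those groups that contains it. At most $MK$ elements remain, so \eqref{eq:time} becomes $\bigO(MG^2K^2)$.
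\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:wmc}]
Fuse the elements that lie in exactly the same groups, adding their weights. This takes time $\bigO(N+M)$ and leaves at most one element per node or edge of the forest, so fewer than $2M$. Run the algorithm with the variable $t$ omitted. This removes $K$ from \eqref{eq:time}, which becomes $\bigO(MG^2)$.
\end{proof}

\subsection{An example}

The groups $\G_1=\{1,2\}$, $\G_2=\{2,3,4\}$, $\G_3=\{4,5\}$ with weights $(5,5,2,10,6)$ are used in \cite{source} to show that naive dynamic programming fails. With $G=3$ and $t$ omitted, our three rounds give
\begin{align*}
P_1=\sigma_1(f_1f_2)&=1+q^{10}s+(q^5+q^{10}s)\,z_2,\\
P_2=\sigma_2(P_1f_3f_4)&=1+q^{17}s+q^{22}s^2+(q^{10}+q^{20}s+q^{22}s^2)\,z_3,\\
P_3=\sigma_3(P_2f_5)&=1+q^{17}s+q^{26}s^2+q^{28}s^3.
\end{align*}
The last line shows the optimum for every group budget: $17$ for $\G_2$ alone, $26$ for $\G_1$ and $\G_3$, and $28$ for all three.

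\section{Sharper time and space complexity}
\label{app:sharp}

The charging argument below is folklore for knapsack problems on trees.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
{\em Time.} After preprocessing, the original factors and the substitutions cost $\bigO(MGK^2)$ in total. It remains to count the $M$ multiplications by new factors.

Attach a sequence of group indices to each polynomial. The sequence is empty for $1$ and for each $f_i$, multiplication concatenates sequences, and $\sigma_j$ appends $j$. The final sequence is a permutation of $1,\dots,M$ that contains all earlier ones as intervals. A polynomial whose sequence has length $m$ has $s$-degree at most $\bar m=\min(m,G)$, and we size its array accordingly. Multiplying polynomials whose sequences have lengths $m$ and $n$ then costs $\bigO((\bar m\bar n+G)K^2)$.

Charge $\bar m\bar n$ to the pairs made of one of the last $\bar m$ indices of the first sequence and one of the first $\bar n$ indices of the second. No pair is charged twice, because its indices share a sequence afterwards. The indices of a charged pair are fewer than $2G$ places apart in the final sequence. So $\sum\bar m\bar n\le 2MG$, and these multiplications cost $\bigO(MGK^2)$ as well.

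{\em Memory.} In each round, multiply the original factors first, keeping no pointers or intermediate results. Their product is free of $s$, so each of its terms displays the groups it uses. These $M$ products and the results of all other operations occupy $\bigO(M)$ arrays of size $\bigO(GK)$. Backtracking reaches one term of each of the $M$ products, and the groups displayed there form an optimal $\Sel$. For $\I$, select the $K$ heaviest elements that $\Sel$ covers, or all of them if there are fewer.

For Problem~\ref{prob:wmc}, the same counts apply to the fused instance with $t$ omitted.
\end{proof}

\end{document}
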